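# Trading Wasserstein Radius for Running Time and Data in Vehicle Routing with Time Windows

Claude

*Autonomous unpublished manuscript*

Zhang, Zhang, Lim, and Sim (2021) plan routes from $N$ days of travel time data by minimizing the *service fulfillment risk index* (SRI) over a Wasserstein ball. We study how much computation and data this model requires when travel times are arbitrarily correlated. Suppose that the ball uses the $\ell_\infty$ norm, that nominal travel times and earliest service times are integers within a horizon $T$, and that each arc has root-mean-square deviation at most $\sigma$. We give a deterministic labeling algorithm whose solution has an SRI at radius $\theta$ no greater than the optimal SRI at radius $\theta+\varepsilon\sigma$. For route pricing on an explicitly given state network, its running time is pseudo-polynomial with exponent $O(1/\varepsilon^2)$. For the full problem with $n$ customers and integer costs, it is $3^n$ times such a factor. Both bounds are nearly linear in $N$. Under the Exponential Time Hypothesis, the power 2 in the pricing bound cannot be lowered, and at $\varepsilon=0$ the full problem has no $2^{o(n\log n)}$-time algorithm. If days are independent and identically distributed and deviations are bounded by $\sigma$, then $O(\varepsilon^{-2}\log n)$ days suffice for radius $\varepsilon\sigma$ to certify every plan out of sample. In the worst case, no method attains the resulting accuracy with fewer days, up to a constant factor. Both upper bounds extend to time-dependent travel times that are $O(1/L)$-Lipschitz on routes of at most $L$ arcs, with deadline buffers replacing the ball and $\log(nT)$ replacing $\log n$.

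*Key words:* vehicle routing, Service Fulfillment Risk Index, distributionally robust optimization, approximation scheme, sample complexity

---

## 1. Introduction

In the Vehicle Routing Problem with Time Windows (VRPTW), a fleet should serve every customer within a promised interval, and a vehicle that arrives early must wait. The planner typically knows travel times only through records of past days. These records are correlated across arcs, because one storm or traffic jam slows many arcs at once.

Zhang et al. (2021) optimize directly over such records. They measure lateness by the Service Fulfillment Risk Index (SRI) and guard against overfitting with a Wasserstein ball, which they show acts as a buffer on the deadlines. They solve the model by branch-and-cut and local search, choose the radius by cross-validation, and leave time-dependent travel times to future work.

Two basic questions remain. The first is whether the data-driven problem is inherently harder than the deterministic one. A deterministic algorithm describes the timing of a partial route by one clock, whereas here there are $N$ clocks, one per day. The second is how many days, and what radius, are needed before the optimized risk can be trusted.

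We show that the exact problem is indeed harder, assuming the Exponential Time Hypothesis (ETH). However, any fixed tolerance $\varepsilon\sigma$ in the radius restores dynamic programming, where $\sigma$ measures the variability of one arc. The quantity $1/\varepsilon^2$ then governs both the running time and the sample size.

### Related literature

The SRI extends the index of Zhang et al. (2019), and Zhang et al. (2024) develop exact methods for a more general index. Wang et al. (2020) give mathematical programming formulations of the Wasserstein shortest path problem. In stochastic time-dependent networks, labels can be pruned by stochastic dominance (Wellman et al. 1995). These methods do not come with polynomial worst-case bounds.

Rounding each of the $N$ clocks yields approximation schemes for scenario-based shortest paths, but their running time is exponential in $N$ (Papadimitriou and Yannakakis 2000, Aissi et al. 2007). When $N$ is part of the input, minimizing the Conditional Value-at-Risk (CVaR) of a path at level $\gamma\in(0,1)$ is strongly NP-hard. That problem and its Wasserstein version are approximable within $\min\{N,1/(1-\gamma)\}$ (Jackiewicz et al. 2023). For min–max and $\ell_p$ objectives, polylogarithmic and $O(p)$ ratios are known in quasi-polynomial time (Li et al. 2024, Makarychev et al. 2024). We know of no earlier scheme for routing with time windows that achieves arbitrary accuracy on correlated data in time polynomial in $N$.

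The radius of Mohajerin Esfahani and Kuhn (2018) decays like $N^{-1/|\mathcal A|}$, where $|\mathcal A|$ is the number of arcs. Gao (2023) obtains the rate $N^{-1/2}$ given a bound on the complexity of the loss class. Without waiting, that bound is the classical one for linear predictors (Kakade et al. 2008). With waiting, a direct union bound asks for a number of days proportional to the route length. We remove this factor.

Our proofs build on several known ideas. The reference vectors use Maurey's sampling argument (Pisier 1981; see Barman 2015 for algorithmic uses). Steering by one linear functional comes from Blackwell (1956) and from Lyapunov drift methods (Neely 2010). The statistical proof adapts layer-by-layer contraction for neural networks (Bartlett and Mendelson 2002). Diakonikolas et al. (2020) find a similar trade-off among margin, time, and data for learning halfspaces.

### Contributions

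Throughout, nominal travel times and earliest service times are integers, and running times are pseudo-polynomial in the horizon $T$.

1. **Approximation scheme under arbitrary correlation:** With radius tolerance $\varepsilon\sigma$, we solve the pricing problem with exponent $O(1/\varepsilon^2)$ and in time nearly linear in $N$ (Theorem 1). The full VRPTW takes $3^n$ times a pseudo-polynomial factor, with capacities and an integer budget respected exactly (Theorem 2).

2. **Finite-sample radius:** For independent, identically distributed days with deviations bounded by $\sigma$, the $\ell_\infty$ radius $O(\sigma\sqrt{\log n/N})$ certifies all plans simultaneously, however long their routes are (Theorem 3).

3. **Lower bounds:** Under ETH, the exact problem has no $2^{o(n\log n)}$-time algorithm, and the pricing exponent cannot be $O(\varepsilon^{-2+\nu})$ for any $\nu>0$ (Theorem 4). The sample size is optimal in the worst case up to a constant factor (Theorem 5).

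4. **Time-dependent travel times:** Theorems 1–3 also cover the deadline-buffer model when travel times are $\lambda$-Lipschitz in the departure time, with $\lambda\le1$. For routes of at most $L$ arcs, the exponent and sample size grow by $e^{O(\lambda L)}$, and $\log(nT)$ replaces $\log n$. Some restriction on $\lambda L$ is necessary for the algorithm unless P = NP.

### Overview

Section 2 states the model, and Section 3 presents the algorithm. Section 4 determines the radius, Section 5 gives the lower bounds, and Section 6 concludes. The longer proofs appear in EC.1 of the electronic companion.

### Notation

Boldface letters denote vectors in $\mathbb R^N$, with one coordinate per day and $N\ge2$. Products, maxima, absolute values, and $(\cdot)^+=\max\{\cdot,0\}$ act coordinatewise, and scalars stand for constant vectors. We write $\hat{\mathbb E}$ for the average over days, $\langle\mathbf u,\mathbf w\rangle=\hat{\mathbb E}[\mathbf u\mathbf w]$, and $\|\mathbf u\|^2=\hat{\mathbb E}[\mathbf u^2]$. Thus $\hat{\mathbb E}|\mathbf u|\le\|\mathbf u\|$. Running times count arithmetic operations and evaluations of travel times.

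## 2. Formulation of the VRPTW

There are $n$ customers, a depot, an arc set $\mathcal A$, and $m\le n$ vehicles of capacity $Q$. The arc costs and the budget $B$ are nonnegative integers. A *plan* $x$ consists of at most $m$ capacity-feasible routes that visit each customer exactly once and cost at most $B$ in total. We assume that a plan exists. Let $L$ bound the number of arcs on a capacity-feasible route; $L=n+1$ always works. Node $l$ has time window $[\underline\tau_l,\overline\tau_l]$, and $\underline\tau_a$ denotes the earliest time at the head of arc $a$.

On day $\omega$, a vehicle that enters arc $a$ at time $s$ needs $\mu_a+d_a(\omega,s)$ time units, including service. We call $\mu_a$ the nominal time and $d_a$ the deviation. Travel times are *static* if the deviations do not depend on $s$, as in Zhang et al. (2021).

**Assumption 1**

(i) *All $\mu_a$ and $\underline\tau_l$ are nonnegative integers. The integer $T\ge\max\{2,L\}$ is at least $\max_l\underline\tau_l+L\max_a\mu_a$.*

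(ii) *There are $\sigma>0$ and vectors $\bar{\mathbf d}_a$ with $|d_a(\omega,s)|\le\bar d_a(\omega)$ for all $s$ and $\|\bar{\mathbf d}_a\|\le\sigma$.*

(iii) *Each $d_a(\omega,\cdot)$ is $\lambda$-Lipschitz on $\mathbb R$, where $0\le\lambda\le1$.*

We put $\kappa=\lceil e^{3\lambda L}\rceil$. For static data, part (ii) merely defines $\sigma$, and $\lambda=0$ and $\kappa=1$. Nothing is assumed about dependence between arcs.

Write $\mathbf d_a(\mathbf t)$ for the vector with coordinates $d_a(\omega,t_\omega)$. Traversing $a$ changes the service start times from $\mathbf t$ to

$$\mathbf t\oplus a=\max\{\mathbf t+\mu_a+\mathbf d_a(\mathbf t),\ \underline\tau_a\}.$$

For a sequence $S$ of arcs, $\mathbf t\oplus S$ is defined by iteration. A partial route $P$ from the depot has start times $\mathbf t(P)=\mathbf 0\oplus P$ at its last node.

### The SRI with a buffer

For a service level $\gamma_l\in[0,1)$ and a buffer $\beta\ge0$, define

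$$\rho_l(\mathbf t,\beta)=\min\left\{\alpha\ge0\ \middle|\ \hat{\mathbb E}[(\mathbf t-\overline\tau_l+\alpha)^+]+\beta\le(1-\gamma_l)\alpha\right\},\tag{1}$$

where $\min\emptyset=+\infty$. Sorting evaluates (1) in $O(N\log N)$ time. Up to the additive term $\beta/(1-\gamma_l)$, it is the empirical SRI with the deadline advanced by $\beta/(1-\gamma_l)$.

For static times, consider the type-1 Wasserstein ball of radius $\theta$ in the $\ell_p$ norm, with no upper limit on travel times. Zhang et al. (2021, Theorem 2 and (EC.9)) show that a node reached by $k$ arcs has SRI (1) with $\beta=\theta k^{(p-1)/p}$. For $p=\infty$ the buffer is $\theta k$. Indeed, the start time is $k$-Lipschitz in this norm, and adding $\theta/\delta$ to every travel time with probability $\delta\to0$ raises the expectation by $\theta k-O(\delta)$.

Their model with $p=\infty$ therefore minimizes

$$Z_\theta(x)=\sum_l\rho_l(\mathbf t_l,\theta k_l).\tag{2}$$

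The sum is over all stops with deadlines, including returns to the depot. Stop $l$ is reached by $k_l$ arcs and has start times $\mathbf t_l$. For time-dependent data we take (2) as the definition of the model.

Our algorithm uses only the following property of (1).

**Definition 1 (Buffered criterion)** *A function $f:\mathbb R^N\times\mathbb R_+\to\mathbb R\cup\{+\infty\}$ is a buffered criterion if*

$$f(\mathbf t',\beta')\le f(\mathbf t,\beta)\quad\text{whenever}\quad\beta'+\hat{\mathbb E}[(\mathbf t'-\mathbf t)^+]\le\beta.\tag{3}$$

The SRI satisfies (3) because $(\mathbf t'-y)^+\le(\mathbf t-y)^++(\mathbf t'-\mathbf t)^+$ for every real $y$. So do $\hat{\mathbb E}[(\mathbf t-\overline\tau_l)^+]+\beta$ and $\mathrm{CVaR}_\gamma(\mathbf t)+\beta/(1-\gamma)$. Adding a constant, such as an arc cost or a dual price, preserves (3).

### Route networks

Deterministic routing algorithms encode capacity, cost, and elementarity in a network of states.

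**Definition 2 (Route network)** *A route network is a finite acyclic digraph with a source from which every vertex is reachable. Each edge $e$ carries an arc of $\mathcal A$ and a buffered criterion $f_e$ that can be evaluated in $O(N\log N)$ time. Edges leaving the same vertex carry different arcs. All paths from the source to a vertex have the same number of edges, called its depth, which is at most $L$.*

For a path $P=(e_1,\dots,e_k)$ from the source, with prefixes $P_j$, put

$$V_\theta(P)=\sum_{j=1}^kf_{e_j}(\mathbf t(P_j),\theta j).$$

The *pricing problem* minimizes $V_\theta$ over paths to a given vertex. For example, states of the form (node, load, number of arcs) give the usual relaxation that allows repeated visits. Let $\Gamma$ count the pairs $(v,e)$ such that edge $e$ is reachable from vertex $v$. It is at most quadratic in the size of the network.

## 3. Approximation Scheme

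**Theorem 1** *Suppose Assumption 1 holds, $\theta\ge0$, and $0<\varepsilon\le1$. For every vertex $v$ of a route network, Algorithm 1 returns a path $P_v$ from the source to $v$ such that*

$$V_\theta(P_v)\le V_{\theta+\varepsilon\sigma}(P)\quad\text{for every path }P\text{ from the source to }v.\tag{4}$$

*Its running time is $\Gamma\,(|\mathcal A|T)^{O(\kappa/\varepsilon^2)}N\log N$.*

*Proof:* See EC.1.3.

**Theorem 2** *Under the same conditions, a plan $\hat x$ satisfying*

$$Z_\theta(\hat x)\le\min_xZ_{\theta+\varepsilon\sigma}(x)$$

*can be found in time $3^n(B+1)^2(nT)^{O(\kappa/\varepsilon^2)}N\log N$.*

*Proof:* See EC.1.4.

Both theorems apply to the other norms. Replace each $f_e(\mathbf t,\beta)$ by $f_e(\mathbf t,\beta+\theta k^{(p-1)/p})$, where $k$ is the depth of the head of $e$, and run the algorithm at radius zero. Since $k\le L^{1/p}k^{(p-1)/p}$, the tolerance in the $\ell_p$ radius is $\varepsilon\sigma L^{1/p}$.

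For the Wasserstein CVaR shortest path problem with nonnegative static times and $\theta>0$, we have $V_{\theta+\varepsilon\sigma}\le(1+\varepsilon\sigma/\theta)V_\theta$. Theorem 1 thus gives an approximation ratio arbitrarily close to 1, in pseudo-polynomial time, whenever $\sigma/\theta$ is bounded.

### Reference vectors

The algorithm compares paths with a family of reference vectors whose size does not depend on $N$. For a nonempty sequence $S=(a_1,\dots,a_j)$, put $s_i=\sum_{i'<i}\mu_{a_{i'}}$ and

$$\mu(S)=\sum_i\mu_{a_i},\qquad\tau(S)=\max_i\Big\{\underline\tau_{a_i}+\sum_{i'>i}\mu_{a_{i'}}\Big\},$$

$$\mathbf d(S,\mathbf r)=\sum_i\mathbf d_{a_i}(\mathbf r+s_i),\qquad\bar{\mathbf d}(S)=\sum_i\bar{\mathbf d}_{a_i}.$$

Without deviations, $S$ would map $\mathbf t$ to $\max\{\mathbf t+\mu(S),\tau(S)\}$. The next result shows that, despite waiting, one inner product controls the growth of the squared error relative to a vector $\mathbf r$.

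**Proposition 1** *Let $S$ have at most $b$ arcs, where $\lambda b\le1$, and let $\mathbf t'=\mathbf t\oplus S$. Then*

$$|\mathbf t'-\max\{\mathbf t+\mu(S),\tau(S)\}|\le\bar{\mathbf d}(S),\qquad\|\bar{\mathbf d}(S)\|\le\sigma b.\tag{5}$$

*For any $\mathbf r$ and any $\mathbf y$ with $\|\mathbf y\|\le\sigma b$, put $\mathbf r'=\max\{\mathbf r+\mu(S)+\mathbf y,\tau(S)\}$, $\boldsymbol\Delta=\mathbf d(S,\mathbf r)-\mathbf y$, and $\phi=1+\lambda b$. Then*

$$\|(\mathbf t'-\mathbf r')^+\|^2\le\phi^3\|(\mathbf t-\mathbf r)^+\|^2+2\phi\langle(\mathbf t-\mathbf r)^+,\boldsymbol\Delta\rangle+11\sigma^2b^2,\tag{6}$$

$$\|(\mathbf r'-\mathbf t')^+\|^2\le\phi^3\|(\mathbf r-\mathbf t)^+\|^2-2\phi\langle(\mathbf r-\mathbf t)^+,\boldsymbol\Delta\rangle+11\sigma^2b^2.\tag{7}$$

*Proof:* See EC.1.1.

If $S$ has exactly $b$ arcs, we call the vectors $b\,\mathbf d_{a_i}(\mathbf r+s_i)$, $i=1,\dots,b$, its *probes* at $\mathbf r$. Each has norm at most $\sigma b$, and their average is $\mathbf d(S,\mathbf r)$. A probe lets one arc stand in for a whole block.

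Set $K=\lceil1024\kappa/\varepsilon^2\rceil$. Let $\mathcal R_b$ consist of all vectors obtained from $\mathbf 0$ by at most $2K$ steps of the form

$$\mathbf r\mapsto\max\{\mathbf r+\mu+b\,\mathbf d_a(\mathbf r+s),\ \tau\},\qquad a\in\mathcal A,\quad\mu,s,\tau\in\{0,\dots,T\}.\tag{8}$$

Then $|\mathcal R_b|=(|\mathcal A|T)^{O(K)}$. We use only block lengths with $Kb\le L$. These satisfy $\lambda b\le1$, because $K\ge\kappa\ge\lambda L$.

**Proposition 2** *For every path $P$ with $Kb\le L$ arcs, some $\mathbf r\in\mathcal R_b$ built in $K$ steps satisfies*

$$\|\mathbf t(P)-\mathbf r\|^2\le22Ke^{3\lambda Kb}\sigma^2b^2.$$

*Proof:* See EC.1.2.

### Labeling algorithm

Merging nearby labels after every arc would let errors accumulate along the route. We therefore prune only at checkpoints, and between them we steer each path against its current error. The vector $\mathbf u=(\mathbf t(P)-\mathbf r)^+$ records the days on which path $P$ is behind its reference. Weighting the days by $\mathbf u$ turns the $N$ clocks into one additional deterministic resource.

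---

**Algorithm 1** Labeling with Reference Vectors

1. Make every path from the source with at most $K$ edges a *candidate*, with *score* $V_\theta(P)$.

2. For $b=1,2,4,\dots$ and $i=0,\dots,K-1$, as long as $k=(K+i)b<L$, do the following.

   **Prune.** Consider each vertex $v$ of depth $k$, each $\mathbf r\in\mathcal R_b$, and each $h\in\{0,\dots,427\kappa K\}$. Among the candidates $P$ ending at $v$ with $\|(\mathbf t(P)-\mathbf r)^+\|^2\le h\sigma^2b^2$, if there are any, choose one of least score and *keep* the pair $(P,\mathbf r)$.

   **Extend.** For each kept pair, put $\mathbf u=(\mathbf t(P)-\mathbf r)^+$. The *state* of a continuation $S$ of $P$ with $1$ to $b$ edges consists of its last vertex, $\mu(S)$, $\tau(S)$, and
   $$g(S)=\sum_j\left\lceil\frac{\langle\mathbf u,\mathbf d_{a_j}(\mathbf r+s_j)\rangle}{\sigma^2b}\right\rceil.$$
   Its $j$th edge $e_j$, which completes the prefix $S_j$, is charged
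   $$f_{e_j}\big(\max\{\mathbf t(P)+\mu(S_j),\tau(S_j)\},\ \theta(k+j)+\sigma b\big).\tag{9}$$
   By dynamic programming, find a continuation of least total charge for every reachable state. Append it to $P$ to form a candidate whose score is the score of $P$ plus that charge.

3. For each vertex, output a candidate of least score that ends there.

---

The dynamic program is valid because the next state and charge depend only on the current state and the next edge. Scores may equal $+\infty$.

## 4. Choosing the Wasserstein Radius

Now suppose that the days are drawn independently from an unknown distribution $\mathbb P$. Let $J=|\mathcal A|+1$ for static times and $J=|\mathcal A|(T+1)^2+1$ otherwise. For $\eta\in(0,1)$, put

$$\varepsilon_N=\frac{4e^{2\lambda L}\big(\sqrt{2\ln J}+2\big)+\sqrt{2\ln(2L/\eta)}}{\sqrt N}.$$

**Theorem 3** *Suppose Assumption 1(i) holds and that, on every possible day, the deviations are $\lambda$-Lipschitz and at most $\sigma$ in absolute value. With probability at least $1-\eta$,*

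$$\big|\mathbb E_{\mathbb P}[(t(P)-y)^+]-\hat{\mathbb E}[(\mathbf t(P)-y)^+]\big|\le\varepsilon_N\sigma k$$

*simultaneously for all $k\le L$, all walks $P$ of $k$ arcs from the depot, and all $y\in\mathbb R$.*

*Proof:* See EC.1.5.

This bound is proportional to $k$, exactly like the buffer of the $\ell_\infty$ ball. Let $Z^{\mathbb P}_\theta$ denote (2) with $\mathbb E_{\mathbb P}$ in place of $\hat{\mathbb E}$, so that $Z_0^{\mathbb P}$ is the out-of-sample SRI.

**Corollary 1** *Suppose the conditions of Theorem 3 hold with $\lambda\le1$ and $\varepsilon_N\le\varepsilon\le1$. With probability at least $1-\eta$, every plan satisfies $Z^{\mathbb P}_0(x)\le Z_{\varepsilon\sigma}(x)$, and the plan of Theorem 2 for $\theta=\varepsilon\sigma$ satisfies*

$$Z^{\mathbb P}_0(\hat x)\le Z_{\varepsilon\sigma}(\hat x)\le\min_xZ^{\mathbb P}_{3\varepsilon\sigma}(x).$$

*Proof:* On the event of Theorem 3, definition (1) gives $Z^{\mathbb P}_\theta\le Z_{\theta+\varepsilon\sigma}$ and $Z_\theta\le Z^{\mathbb P}_{\theta+\varepsilon\sigma}$ for all $\theta\ge0$. Combine these with $Z_{\varepsilon\sigma}(\hat x)\le\min_xZ_{2\varepsilon\sigma}(x)$. □

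For static times, $N=O(\varepsilon^{-2}\log(n/\eta))$ days therefore suffice. In the time-dependent case, $N=O(e^{4\lambda L}\varepsilon^{-2}\log(nT/\eta))$ days suffice.

## 5. Lower Bounds

We first show that the radius tolerance, the power of $\varepsilon$, and a restriction on time dependence are each needed.

**Theorem 4** *Fix rational $\theta\ge0$ and $\gamma\in[0,1)$. The following hold even when $\sigma=1$, $T=O(L)$, and the objective is the SRI at a single node.*

(i) *Under ETH, no $2^{o(n\log n)}$-time algorithm decides whether $\min_xZ_\theta(x)$ is finite, even for one vehicle, static times, $B=0$, and $N=O(n^4)$.*

(ii) *Under ETH, for every $\nu\in(0,2)$ and every computable $F$, no algorithm achieves (4) on static instances of size $I$ in time $F(1/\varepsilon)\,I^{O(\varepsilon^{-2+\nu})}$.*

(iii) *For time-dependent instances with $\lambda L=O(\log L)$, achieving (4) with $\varepsilon=(1-\gamma)/25$ is NP-hard.*

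*Proof:* See EC.1.6.

With independent arcs, the start time after $k$ arcs fluctuates only on the scale $\sigma\sqrt k$. One might hope that a smaller sample would then suffice. It does not, because the optimizer can still select arcs that were lucky in the data.

**Theorem 5** *There is a constant $c>0$ with the following property. For all sufficiently large odd $n$ and all $0<\varepsilon\le1/6$, there are a one-vehicle instance with $\gamma=0$ and a family of distributions with static, independent deviations in $[-1,1]$ such that any procedure achieving*

$$Z_0^{\mathbb P}(\hat x)\le\min_xZ^{\mathbb P}_{\varepsilon}(x)$$

*with probability at least $1/2$ for every $\mathbb P$ in the family needs $N\ge c\,\varepsilon^{-2}\ln n$ days.*

*Proof:* See EC.1.7.

## 6. Conclusion and Future Research

For static data, a fixed tolerance $\varepsilon\sigma$ in the Wasserstein radius brings the data-driven VRPTW within a pseudo-polynomial factor of the classical $3^n$ dynamic program, whatever the correlations are. With bounded deviations and independent days, the same tolerance is reached from $O(\varepsilon^{-2}\log n)$ days. In the worst case the sample size is optimal, and under ETH the pricing exponent is nearly so.

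These are complexity results. The constants in Algorithm 1 are far too large for direct use, and we report no experiments. It would be useful to test its extension step with a small, adaptively generated set of references. Two theoretical questions also remain: whether the tolerance can be reset after a long wait, and what the exact dependence on $\lambda L$ should be.

---

# Electronic Companion

## EC.1. Proofs of Analytical Results

### EC.1.1. Proof of Proposition 1

Write $\bar{\mathbf d}=\bar{\mathbf d}(S)$. The triangle inequality gives $\|\bar{\mathbf d}\|\le\sigma b$.

Since $\lambda\le1$, each map $s\mapsto s+\mu_a+d_a(\omega,s)$ is nondecreasing and so commutes with maxima. Hence $\mathbf t'=\max\{\mathbf p,\mathbf q\}$, where $\mathbf p$ is the exit time when $S$ is entered at $\mathbf t$ and driven without waiting. The vector $\mathbf q$ is the maximum, over $i$, of the exit time obtained by leaving the head of $a_i$ at $\underline\tau_{a_i}$ and never waiting again. Adding up deviations gives

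$$|\mathbf p-\mathbf t-\mu(S)|\le\bar{\mathbf d},\qquad|\mathbf q-\tau(S)|\le\bar{\mathbf d},$$

which proves (5).

Without waiting, arc $a_i$ is entered within $\bar{\mathbf d}$ of $\mathbf t+s_i$. The Lipschitz condition therefore gives

$$|\mathbf p-\mathbf t-\mu(S)-\mathbf d(S,\mathbf t)|\le\lambda b\,\bar{\mathbf d}.$$

On each day, the map $\mathbf t\mapsto\mathbf t+\mathbf d(S,\mathbf t)$ has difference quotients in $[1-\lambda b,1+\lambda b]\subseteq[0,\phi]$. With $\mathbf u=(\mathbf t-\mathbf r)^+$ and $\mathbf w=(\mathbf r-\mathbf t)^+$, it follows that

$$-\phi\mathbf w+\boldsymbol\Delta-\lambda b\bar{\mathbf d}\ \le\ \mathbf p-(\mathbf r+\mu(S)+\mathbf y)\ \le\ \phi\mathbf u+\boldsymbol\Delta+\lambda b\bar{\mathbf d}.\tag{EC.1}$$

A difference of two maxima is at most the maximum of the corresponding differences. Thus $\mathbf t'-\mathbf r'\le\max\{\phi\mathbf u+\boldsymbol\Delta+\lambda b\bar{\mathbf d},\ \bar{\mathbf d}\}$, and

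$$\begin{aligned}\|(\mathbf t'-\mathbf r')^+\|^2&\le\|\phi\mathbf u+\boldsymbol\Delta+\lambda b\bar{\mathbf d}\|^2+\|\bar{\mathbf d}\|^2\\&=\phi^2\|\mathbf u\|^2+2\phi\langle\mathbf u,\boldsymbol\Delta\rangle+2\phi\lambda b\langle\mathbf u,\bar{\mathbf d}\rangle+\|\boldsymbol\Delta+\lambda b\bar{\mathbf d}\|^2+\|\bar{\mathbf d}\|^2.\end{aligned}$$

We have $\|\boldsymbol\Delta+\lambda b\bar{\mathbf d}\|\le3\sigma b$ and $2\phi\lambda b\langle\mathbf u,\bar{\mathbf d}\rangle\le\phi^2\lambda^2b^2\|\mathbf u\|^2+\sigma^2b^2$. Since $\phi^2(1+\lambda^2b^2)\le\phi^3$, inequality (6) follows. The left side of (EC.1) gives (7) in the same way, with $(\mathbf w,-\boldsymbol\Delta)$ in place of $(\mathbf u,\boldsymbol\Delta)$. □

### EC.1.2. Proof of Proposition 2

Cut $P$ into $K$ blocks of $b$ arcs, and start from $\mathbf t=\mathbf r=\mathbf 0$. For the next block $S$ and any of its probes $\mathbf y$ at $\mathbf r$, the vector $\mathbf r'$ arises from one step (8). Adding (6) and (7) gives

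$$\|\mathbf t'-\mathbf r'\|^2\le\phi^3\|\mathbf t-\mathbf r\|^2+2\phi\langle\mathbf t-\mathbf r,\ \mathbf d(S,\mathbf r)-\mathbf y\rangle+22\sigma^2b^2.$$

The inner product averages to zero over the probes, so we may choose a probe for which it is nonpositive. Since $\phi^3\le e^{3\lambda b}$, the squared error after $i$ blocks is at most $22ie^{3\lambda ib}\sigma^2b^2$. □

### EC.1.3. Proof of Theorem 1

*Step 1: Scores are upper bounds.* By (5), the true start times after $S_j$ exceed the first argument of (9) by at most $\bar{\mathbf d}(S_j)$, whose average is at most $\sigma b$. By (3), the true term of $V_\theta$ is therefore at most the charge (9). By induction, $V_\theta(P)$ is at most the score of $P$ for every candidate.

It remains to show that, for any path $P^*$ from the source, some candidate with the same last vertex has score at most $V_{\theta+\varepsilon\sigma}(P^*)$. Let $P^*$ have $k^*$ edges. For its prefix of $k$ edges, denote the last vertex by $v_k$, the start times by $\mathbf t_k^*$, and the value at radius $\theta+\varepsilon\sigma$ by $V_k^*$. Criteria are nondecreasing in the buffer by (3). Hence $P^*$ itself is a suitable candidate if $k^*\le K$, and we assume $k^*>K$.

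*Step 2: The invariant.* For $P$ ending at $v_k$, define

$$\Psi(P,\mathbf r)=\|(\mathbf t(P)-\mathbf r)^+\|^2+\|(\mathbf r-\mathbf t_k^*)^+\|^2,\qquad E_k=e^{3\lambda k}\in[1,\kappa].$$

Since $(\mathbf t(P)-\mathbf t_k^*)^+\le(\mathbf t(P)-\mathbf r)^++(\mathbf r-\mathbf t_k^*)^+$, we have

$$\|(\mathbf t(P)-\mathbf t_k^*)^+\|\le\sqrt{2\Psi(P,\mathbf r)}.\tag{EC.2}$$

For $b$ a power of two, $0\le i\le K$, and $k=(K+i)b<k^*$, we prove the following statement by induction.

> $\mathsf I(b,i)$: There are a candidate $P$ ending at $v_k$ with score at most $V_k^*$, and a vector $\mathbf r\in\mathcal R_b$ built in $K+i$ steps, such that $\Psi(P,\mathbf r)\le(400K+27i)E_k\sigma^2b^2$.

*Step 3: Starting a new block length.* Let $k=Kb$. Some candidate $P$ ending at $v_k$ has score at most $V_k^*$ and

$$\|(\mathbf t(P)-\mathbf t_k^*)^+\|\le15\sqrt{KE_k}\,\sigma b.$$

For $b=1$, take the prefix of $P^*$. For $b\ge2$, use $\mathsf I(b/2,K)$ and (EC.2), noting that $\sqrt{2\cdot427}<30$.

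Proposition 2 supplies $\mathbf r\in\mathcal R_b$, built in $K$ steps, with $\|\mathbf t_k^*-\mathbf r\|\le5\sqrt{KE_k}\,\sigma b$. Because $(\mathbf t(P)-\mathbf r)^+\le(\mathbf t(P)-\mathbf t_k^*)^++(\mathbf t_k^*-\mathbf r)^+$, the triangle inequality gives

$$\sqrt{\Psi(P,\mathbf r)}\le\|(\mathbf t(P)-\mathbf t_k^*)^+\|+\|\mathbf t_k^*-\mathbf r\|\le20\sqrt{KE_k}\,\sigma b.$$

This is $\mathsf I(b,0)$.

*Step 4: Pruning.* Assume $\mathsf I(b,i)$ with $i<K$. The integer

$$h=\left\lceil\|(\mathbf t(P)-\mathbf r)^+\|^2/(\sigma^2b^2)\right\rceil$$

is at most $427\kappa K$. Replace $P$ by the candidate kept for $(v_k,\mathbf r,h)$. The score does not increase, and $\Psi$ increases by at most $\sigma^2b^2$. Using (EC.2), we obtain

$$\Psi(P,\mathbf r)\le(400K+27i+1)E_k\sigma^2b^2,\qquad\|(\mathbf t(P)-\mathbf t_k^*)^+\|\le30\sqrt{\kappa K}\,\sigma b.\tag{EC.3}$$

*Step 5: The score of the extension.* Let $S^*$ consist of the next $\min\{b,k^*-k\}$ edges of $P^*$. It is a continuation of $P$. By (5), each of its prefixes satisfies

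$$\max\{\mathbf t(P)+\mu(S_j^*),\tau(S_j^*)\}\le\mathbf t_{k+j}^*+\bar{\mathbf d}(S_j^*)+(\mathbf t(P)-\mathbf t_k^*)^+.$$

The last two terms are nonnegative, and their sum has average at most $(1+30\sqrt{\kappa K})\sigma b$. Our choice of $K$ gives

$$(2+30\sqrt{\kappa K})\sigma b\le32\sqrt{\kappa K}\,\sigma b\le\varepsilon\sigma Kb\le\varepsilon\sigma(k+j).$$

By (3), the charge of the $j$th edge of $S^*$ is thus at most $f_{e_j}(\mathbf t_{k+j}^*,(\theta+\varepsilon\sigma)(k+j))$.

The dynamic program finds a continuation $S$ with the same state as $S^*$ and no greater total charge. Let $P'$ be $P$ followed by $S$. It ends where $S^*$ ends and has score at most $V^*_{k+|S^*|}$. If $k+b\ge k^*$, then $P'$ is the candidate required in Step 1.

*Step 6: The error of the extension.* Otherwise $S$ and $S^*$ both have $b$ edges. Put $\mathbf u=(\mathbf t(P)-\mathbf r)^+$ and $\mathbf w=(\mathbf r-\mathbf t_k^*)^+$. Since $g(S)=g(S^*)$,

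$$\langle\mathbf u,\mathbf d(S,\mathbf r)\rangle\le\sigma^2b\,g(S)\le\langle\mathbf u,\mathbf d(S^*,\mathbf r)\rangle+\sigma^2b^2.\tag{EC.4}$$

For a probe $\mathbf y$ of $S^*$ at $\mathbf r$, let $\mathbf r'=\max\{\mathbf r+\mu(S^*)+\mathbf y,\tau(S^*)\}$. It is built in $K+i+1\le2K$ steps.

Because $\mu(S)=\mu(S^*)$ and $\tau(S)=\tau(S^*)$, we may apply (6) to $(\mathbf t(P),S)$ and (7) to $(\mathbf t_k^*,S^*)$ with this same $\mathbf r'$. Adding them and using (EC.4) and $\phi\le2$ gives

$$\Psi(P',\mathbf r')\le\phi^3\Psi(P,\mathbf r)+2\phi\langle\mathbf u-\mathbf w,\ \mathbf d(S^*,\mathbf r)-\mathbf y\rangle+26\sigma^2b^2.$$

The inner product averages to zero over the probes, so it is nonpositive for one of them. Now (EC.3) and $\phi^3E_k\le E_{k+b}$ give $\mathsf I(b,i+1)$. This completes the induction and proves (4).

*Step 7: Running time.* There are at most $(|\mathcal A|+1)^K$ initial candidates. Each vertex has at most $(427\kappa K+1)|\mathcal R_b|$ kept pairs. A kept pair satisfies $\|\mathbf u\|\le\sqrt{427\kappa K}\,\sigma b$, so each summand of $g$ has absolute value at most $\sqrt{427\kappa K}+1$. Its dynamic program therefore has $O(T^2L\sqrt{\kappa K})$ transitions for each reachable edge.

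As $\kappa\le K$ and $L\le T$, there are $\Gamma(|\mathcal A|T)^{O(K)}$ transitions and candidates in total. Each candidate is tested against $(|\mathcal A|T)^{O(K)}$ pairs $(\mathbf r,h)$. Each transition, test, or evaluation of a path takes $O(LN\log N)$ time. The stated bound follows. □

### EC.1.4. Proof of Theorem 2

Use a route network with vertices $(C,j,c)$. Here $C$ is the capacity-feasible set of customers visited, $j$ is the current node, and $c\le B$ is the cost incurred. An edge either adds a new customer or closes the route at the depot. Its criterion is $\rho_l$ if the node $l$ reached has a deadline, and zero otherwise. Delete the vertices that cannot be reached from the source.

Only supersets of $C$ are reachable from $(C,j,c)$, and there are $3^n$ pairs of nested sets. Hence $\Gamma\le3^n(n+1)^3(B+1)^2$. For every attainable set $C$ and cost $c$, Theorem 1 gives a closed route $P_{C,c}$ satisfying (4).

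Among plans formed from these routes, find one that minimizes $Z_\theta$. Dynamic programming over the set served, the number of vehicles, and the total cost does so in $O(3^nm(B+1)^2)$ time. Replacing each route of an arbitrary plan $x$ by the corresponding $P_{C,c}$ gives a plan of this form whose value is at most $Z_{\theta+\varepsilon\sigma}(x)$. □

### EC.1.5. Proof of Theorem 3

For a class $\mathcal F$ of functions of the day, let $\mathfrak R(\mathcal F)=\mathbb E_\zeta\sup_{f\in\mathcal F}N^{-1}\sum_\omega\zeta_\omega f(\omega)$. The sum is over the sample, and the $\zeta_\omega$ are independent uniform signs. We use three standard facts (Shalev-Shwartz and Ben-David 2014, Chapter 26; Boucheron et al. 2013, Chapters 2 and 6).

- *Contraction.* Composing $f(\omega)$ with a $c$-Lipschitz function, which may depend on $\omega$, multiplies $\mathfrak R$ by at most $c$.
- *Symmetrization.* Both $\sup_f(\mathbb E_{\mathbb P}f-\hat{\mathbb E}f)$ and $\sup_f(\hat{\mathbb E}f-\mathbb E_{\mathbb P}f)$ have expectation at most $2\,\mathbb E\,\mathfrak R(\mathcal F)$.
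- *Bounded differences.* Suppose a function of $N$ independent variables changes by at most $c$ when one variable changes. Then it exceeds its mean by more than $c\sqrt{N\ln(1/\eta)/2}$ with probability at most $\eta$. The maximum of $J$ such functions, each centered at its mean, has expectation at most $c\sqrt{(N\ln J)/2}$.

*Step 1: Express start times through at most $2k$ small steps.* Fix $k$ and a walk $(a_1,\dots,a_k)$ with start times $t_j$. We have $(t_k-y)^+=\max\{t_k,y\}-y$. So we may absorb $y$ into the last earliest time, which then need not be an integer, and bound $|\mathbb E_{\mathbb P}t_k-\hat{\mathbb E}t_k|$.

Define the deterministic lower bounds $o_0=0$ and $o_j=\max\{o_{j-1}+\mu_{a_j}-\sigma,\underline\tau_{a_j}\}$. Put $w_j=t_j-o_j\ge0$ and $g_j=o_j-(o_{j-1}+\mu_{a_j}-\sigma)\ge0$. Then

$$w_j=\big(w_{j-1}+d_{a_j}(\omega,o_{j-1}+w_{j-1})+\sigma-g_j\big)^+.\tag{EC.5}$$

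Indeed, $w_j$ is the maximum of the expression in parentheses and $\underline\tau_{a_j}-o_j\le0$. The latter is zero if $g_j>0$, and the former is nonnegative if $g_j=0$.

Set $h_0=0$, $g_j'=\min\{g_j,h_{j-1}+2\sigma\}$, and $h_j=h_{j-1}+2\sigma-g_j'\ge0$. By induction, $w_j\le h_j$, and (EC.5) remains true with $g_j'$ in place of $g_j$, since both versions give zero when $g_j'<g_j$. Consequently $w_k\in[0,2\sigma k]$ and $\sum_jg_j'\le2\sigma k$.

Write $g_j'=2\sigma n_j+g_j''$, where $n_j$ is an integer and $0\le g_j''<2\sigma$. Step $j$ is then a step (EC.5) with $g_j''$, followed by $n_j$ steps $w\mapsto(w-2\sigma)^+$. Moreover, $\sum_jn_j\le k$.

Each $o_{j-1}$ equals an integer in $[0,T]$ minus $i\sigma$ for some $i\in\{0,\dots,L\}$. Let $\mathcal D$ consist of the zero function and all functions $(\omega,w)\mapsto d_a(\omega,o+w)$ with $o$ of this form. Then $|\mathcal D|\le J$. After padding with identity steps, $w_k$ belongs to $\mathcal F_{2k}$, where $\mathcal F_0=\{0\}$ and

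$$\mathcal F_j=\left\{\omega\mapsto\big(w(\omega)+\psi(\omega,w(\omega))+\delta\big)^+\ \middle|\ w\in\mathcal F_{j-1},\ \psi\in\mathcal D,\ |\delta|\le2\sigma\right\}.$$

*Step 2: Bound the complexity one step at a time.* Remove the positive part by contraction, and bound the supremum of the remaining sum by three separate suprema. The term $w$ contributes $\mathfrak R(\mathcal F_{j-1})$, and $\delta$ contributes at most $2\sigma/\sqrt N$.

For fixed $\psi$, the quantity $\sup_wN^{-1}\sum_\omega\zeta_\omega\psi(\omega,w(\omega))$ has mean at most $\lambda\mathfrak R(\mathcal F_{j-1})$ by contraction. It changes by at most $2\sigma/N$ when one sign changes. Maximizing over $\psi$ therefore adds at most $\sigma\sqrt{2\ln J/N}$ in expectation. Hence

$$\mathfrak R(\mathcal F_j)\le(1+\lambda)\mathfrak R(\mathcal F_{j-1})+\sigma\frac{\sqrt{2\ln J}+2}{\sqrt N},$$

and so $\mathfrak R(\mathcal F_{2k})\le2k\sigma e^{2\lambda L}(\sqrt{2\ln J}+2)/\sqrt N$.

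*Step 3: Conclude.* Apply symmetrization to the class of all functions $w_k$, followed by bounded differences with $c=2\sigma k/N$ and failure probability $\eta/(2L)$. Each one-sided uniform deviation is then at most $\varepsilon_N\sigma k$. A union bound over the two sides and over $k\le L$ completes the proof. □

### EC.1.6. Proof of Theorem 4

All nominal times equal 2, and unspecified earliest times and deviations are zero. Only one node $l$ has a deadline, namely $\overline\tau_l=\underline\tau_l+\beta^*/(1-\gamma)$ for some $\beta^*\ge0$. Let $\mathbf y=\mathbf t_l-\underline\tau_l\ge\mathbf 0$. Then

$$\mathbf y=\mathbf 0\ \Rightarrow\ \rho_l(\mathbf t_l,\beta^*)<\infty,\qquad\rho_l(\mathbf t_l,\beta)<\infty\ \Rightarrow\ \hat{\mathbb E}\mathbf y\le\frac{\beta^*-\beta}{1-\gamma}.\tag{EC.6}$$

For the first implication, take $\alpha=\beta^*/(1-\gamma)$ in (1). For the second, apply $s^+\ge(1-\gamma)s$ inside the expectation in (1).

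*Part (i).* In $q\times q$ Permutation Clique, we are given a graph on $\{1,\dots,q\}^2$ and seek a permutation $\pi$ for which the vertices $(i,\pi(i))$ form a clique. Under ETH, this problem has no $2^{o(q\log q)}$-time algorithm (Lokshtanov et al. 2018).

Take one uncapacitated vehicle and the $n=2q+1$ customers $U_1,\dots,U_q,W_1,\dots,W_q,l$. Give cost zero to the arc from the depot to $U_1$, to all arcs $(U_i,W_j)$, $(W_j,U_i)$, and $(W_j,l)$, and to the arc from $l$ to the depot. All other arcs cost 1, and $B=0$. Every plan uses the arcs $(U_i,W_{\pi(i)})$ for some permutation $\pi$ and reaches $l$ by its $n$th arc. Every permutation arises in this way.

Create one day without deviations. For each pair of distinct nonadjacent vertices $(i,j)$ and $(i',j')$, create a day on which exactly the arcs $(U_i,W_j)$ and $(U_{i'},W_{j'})$ have deviation 1. Set $\underline\tau_l=2n+1$ and $\beta^*=\theta n$. Then $\mathbf y=\mathbf 0$ exactly when $\pi$ gives a clique. By (EC.6), this is also exactly when $Z_\theta$ is finite.

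*Part (ii).* We use the following result of Guruswami et al. (2024, Theorem 1.2). Under ETH, there is a constant $\delta>0$ with this property. Given a satisfiable binary constraint system with $k$ variables, $O(k)$ constraints, and alphabet $\Sigma$, no algorithm finds an assignment satisfying a $1-\delta$ fraction of the constraints in time $F(k)|\Sigma|^{O(k^{1-\nu'})}$, for any computable $F$ and any $\nu'>0$.

Delete isolated variables and duplicate every constraint, so that each variable $i$ occurs $\deg(i)\ge2$ times. Let $M=O(k)$ be the resulting number of constraints. For each variable $i$ and value $c\in\Sigma$, take a sign vector $\boldsymbol\chi_{i,c}$ such that these signs are uniform and four-wise independent over the days. Polynomially many days suffice, and they can be constructed in polynomial time (Alon et al. 1986). We also include the negative of each day, which preserves four-wise independence.

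Join the following gadgets in series, each made of parallel paths.

- For a constraint on $(i,j)$, there is one two-arc path for each satisfying pair $(c,c')$. Its deviations are $\boldsymbol\chi_{i,c}$ and $\boldsymbol\chi_{j,c'}$.
- For a variable $i$, there is one path of $\deg(i)$ arcs for each value $c$. Each of its arcs has deviation $-\boldsymbol\chi_{i,c}$.

This graph is a route network of depth $L=4M$. At its last node $l$, set $\underline\tau_l=2L$ and $\beta^*=(\theta+\varepsilon)L$.

A path to $l$ selects a value $c_i$ in each variable gadget. Let $n_{i,c}$ count the constraint gadgets in which it gives $i$ the value $c$. Its total deviation is

$$\mathbf D=\sum_{i,c}\big(n_{i,c}-\deg(i)\,\mathbb 1_{\{c=c_i\}}\big)\boldsymbol\chi_{i,c},$$

and $\mathbf y=\mathbf D^+$. A satisfying assignment gives a path with $\mathbf D=\mathbf 0$. If the assignment $(c_i)$ violates $M'$ constraints, then each of their gadgets disagrees with it on some variable. Orthonormality therefore gives

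$$\|\mathbf D\|^2\ge\sum_i\sum_{c\ne c_i}n_{i,c}^2\ge M'.$$

Four-wise independence gives $\hat{\mathbb E}\mathbf D^4\le3\|\mathbf D\|^4$, and Hölder's inequality then gives $\hat{\mathbb E}|\mathbf D|\ge\|\mathbf D\|/\sqrt3$. Since $\hat{\mathbb E}\mathbf D=0$, we obtain $\hat{\mathbb E}\mathbf y\ge\sqrt{M'/12}$.

The system is satisfiable, so by (EC.6) a path satisfying (4) has finite SRI at radius $\theta$. Again by (EC.6), $\hat{\mathbb E}\mathbf y\le4\varepsilon M/(1-\gamma)$. Hence

$$M'\le192\,\varepsilon^2M^2/(1-\gamma)^2.$$

For a suitable integer $1/\varepsilon=\Theta(\sqrt M)$, this is at most $\delta M$. The instance has size $(k|\Sigma|)^{O(1)}$. The proposed algorithm would therefore find such an assignment in time $F'(k)|\Sigma|^{O(k^{1-\nu/2})}$ for a computable $F'$, a contradiction.

*Part (iii).* Apply the same gadgets to the constraints of a 3-coloring instance, and put $q=4M\ge8$. Give the node of depth $q$ earliest time $2q$ and no deadline. Append a chain of $q$ arcs, whose $j$th arc has deviation

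$$\min\big\{1,\ \lambda\,(s-2(q+j-1))^+\big\},\qquad\lambda=2\lceil\log_2q\rceil/q\le1.$$

Now $L=2q$ and $\lambda L=O(\log L)$. At the last node $l$, set $\underline\tau_l=2L$ and $\beta^*=(\theta+\varepsilon)L$.

Along the chain, the excess over the nominal time starts at $y_0=D^+$ and obeys $y_j=y_{j-1}+\min\{1,\lambda y_{j-1}\}$. It stays zero if $y_0=0$. If $y_0\ge1$, then $y_{q/2}\ge1/\lambda$, because $(1+\lambda)^{q/2}\ge2^{\lambda q/2}\ge q\ge1/\lambda$. Each remaining arc then adds 1, so $y_q\ge q/2=L/4$.

If the graph is 3-colorable, some path has $\mathbf y=\mathbf 0$. A path satisfying (4) then has finite value at radius $\theta$.

Otherwise every path has $\mathbf D\ne\mathbf 0$. By the Cauchy–Schwarz inequality, $D$ is nonzero on a fraction at least $\|\mathbf D\|^4/\hat{\mathbb E}\mathbf D^4\ge1/3$ of the days. Since $D$ is symmetric and integer valued, $D\ge1$ on at least one sixth of the days. Thus $\hat{\mathbb E}\mathbf y\ge L/24>\varepsilon L/(1-\gamma)$, and every path has infinite value by (EC.6). Evaluating the returned path therefore decides 3-colorability. □

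### EC.1.7. Proof of Theorem 5

Use the customers, costs, and nominal times from part (i) of EC.1.6, with $n=2q+1$. Let all earliest times be zero, and let the only deadline be $\overline\tau_l=2n-3\varepsilon q$.

For a permutation $\pi$, define $\mathbb P_\pi$ as follows. The arcs $(U_i,W_j)$ have independent deviations in $\{-1,1\}$, with mean $-6\varepsilon$ if $j=\pi(i)$ and mean zero otherwise. All other arcs have no deviation.

For $\gamma=0$ and bounded times, the SRI with buffer $\beta$ is finite exactly when $\mathbb E[t_l]-\overline\tau_l+\beta\le0$. Necessity follows from $s^+\ge s$, and sufficiency follows by taking $\alpha$ large. A plan that agrees with $\pi$ in $j$ rows has

$$\mathbb E[t_l]-\overline\tau_l=3\varepsilon q-6\varepsilon j.$$

Taking $j=q$ and using $n\le3q$ shows that $\min_xZ_\varepsilon^{\mathbb P_\pi}(x)$ is finite. A successful procedure must therefore return a plan with finite out-of-sample SRI. Such a plan agrees with $\pi$ in at least $j_0=\lceil q/2\rceil$ rows.

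Draw $\pi$ uniformly, and compare two experiments. In the first, the data come from $\mathbb P_\pi$, so this agreement has probability at least $1/2$. In the second, all signs are unbiased. The output is then independent of $\pi$, and the agreement has probability at most $\binom q{j_0}(q-j_0)!/q!=1/j_0!$.

A sign of mean $-6\varepsilon$ has Kullback–Leibler divergence at most $36\varepsilon^2$ from a uniform sign. The divergence of the first experiment from the second is thus at most $36\varepsilon^2qN$. The data processing inequality, applied to the agreement event, gives

$$36\varepsilon^2qN\ge\tfrac12\ln(j_0!)-\ln2.$$

The right side is $\Omega(q\ln q)$, so $N=\Omega(\varepsilon^{-2}\ln n)$. □
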